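# On Closed-Form Supervised Learning of Bayesian Network Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unsupervised maximum likelihood parameters of a Bayesian network are relative frequencies. The supervised ones are found numerically, and are commonly said to have no closed form. In this paper we determine when they have one, for all networks that satisfy the condition of Wettig et al., including Naive Bayes (NB) and Tree-augmented NB. The supervised estimate can be written with radicals in exactly two cases: the model is that of a diagnostic classifier, or it consists of independent copies of a single cubic problem. Otherwise, for almost all data sets, not even one predicted probability can be so written. The main step is a general theorem on logistic regression: for any number of classes, and any integer design with an intercept that does not split into independent parts, the Galois group of the likelihood equations is the full symmetric group. For NB with two classes and $M$ binary attributes, each predicted probability has algebraic degree $2^{(1+o(1))M^2}$.

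## 1 Introduction

When a Bayesian network is used for classification, it is natural to fit it by maximizing the supervised (conditional) likelihood. Wettig *et al.* (2002) showed that for a large class of networks this is a concave problem, because the network represents the same conditional distributions as a logistic regression model, their *L-model* (see also Roos *et al.*, 2005). They note in passing that the maximum can be found analytically when the class variable has only incoming arcs, and state that this is impossible for Naive Bayes. Statements of the latter kind are common, and rest on the observation that the supervised likelihood does not decompose (Friedman *et al.*, 1997; Sugahara & Ueno, 2021). That observation does not exclude a formula, and one small Naive Bayes model has one. We ask exactly which classifiers can be trained analytically.

The fitted probabilities are algebraic functions of the data counts, so the question is one of Galois theory. The number of complex solutions of the likelihood equations is known as the *maximum likelihood degree* (Catanese *et al.*, 2006). Brysiewicz & Maraj (2023) computed it for a family of totally unimodular models, which includes two-class NB with two attributes. The degree alone does not settle our question, since there are likelihood equations of degree six that are solvable by radicals (Hauenstein *et al.*, 2014). The closest result on unsolvability that we know is an example of Geiger *et al.* (2006), for the undirected four-cycle. We determine the Galois group for all L-models and all numbers of classes.

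The paper is organized as follows. In Section 2 we review supervised NB and give two examples. In Section 3 we extend the L-model to the complex numbers, and in Section 4 we prove the main theorem. Section 5 computes the degree for two classes. In Section 6 we classify the network structures, and Section 7 lists what remains open.

## 2 Supervised Naive Bayes and Its Equations

Let the class variable $X_0$ have $K\ge2$ values, and let $\mathcal X$ be the set of configurations of the predictors. A data set is described by its $n=K|\mathcal X|$ counts $u_{kx}$. We write $u_k$ for the function $x\mapsto u_{kx}$, and $N=\sum_k u_k$. Products and quotients of functions are pointwise, and $\langle\cdot,\cdot\rangle$ is the standard bilinear pairing.

Let $L$ be the space of additive functions $g_1(x_1)+\dots+g_M(x_M)$. By Theorem 1 of Wettig *et al.* (2002), the conditional distributions of NB with positive parameters are exactly

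$$p_{kx}=\frac{\exp f_k(x)}{\sum_j\exp f_j(x)},\qquad f_1,\dots,f_K\in L\ \text{ real}. \tag{1}$$

We may take $f_K=0$. The supervised log-likelihood $\sum_{k,x}u_{kx}\log p_{kx}$ is concave in $f$. It is maximal exactly where their *calibration equations* hold:

$$Np_k-u_k\in L^\perp\qquad\text{for all }k. \tag{2}$$

If all counts are positive, the maximum is attained at a unique distribution $\hat p$. We call its entries the *fitted probabilities*. They are rational functions of the network parameters. Hence if a fitted probability is not expressible by radicals, then neither is any maximizing parameter vector.

**Example 1** *(A cubic).* Take two classes and two binary attributes. Then $L^\perp$ is spanned by the parity function $\epsilon=\pm1$, so (2) gives $Np_1=u_1+z\epsilon$ and $Np_2=u_2-z\epsilon$ for some $z$. The log-odds are additive when

$$\prod_x\left(\frac{u_{1x}+z\epsilon_x}{u_{2x}-z\epsilon_x}\right)^{\epsilon_x}=1 .$$

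After clearing denominators, $z^4$ cancels and the coefficient of $z^3$ is the sample size. This is the cubic of Bartlett (1935), and Cardano's formula solves it.

**Example 2** *(Six data vectors with no formula).* Take two classes and three binary attributes. Let class 1 contain the vectors $100,010,001$ and class 2 the vectors $000,111,111$. On these five configurations, additive functions satisfy just one relation:

$$2f(000)+f(111)=f(100)+f(010)+f(001).$$

By (2), the fitted counts of class 1 are therefore $2z$ at $000$, $z$ at $111$, and $1-z$ at the other three. In terms of the odds $r=(1-z)/z$, the relation reads $r^3(r-1)^2(2r+1)=4$. Its unique root $r>1$ gives the maximum. Dividing by $r+1$ leaves

$$2r^5-5r^4+5r^3-4r^2+4r-4=0 .$$

With $r=s-1$ this becomes $2s^5-15s^4+45s^3-69s^2+57s-24$, which is irreducible by Eisenstein's criterion at 3. The 2-adic Newton polygon in $r$ has a segment of slope $-2/3$. So the order of the Galois group is divisible by both 5 and 3. The group thus contains $A_5$, and $r$ is not expressible by radicals.

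## 3 The Complex L-Model

From now on $\mathcal X$ is any finite set. We let $L\subseteq\mathbf C^{\mathcal X}$ be any linear space that is spanned by integer-valued functions, contains the constants, and separates the points of $\mathcal X$. Then (1) is a general multinomial logistic regression with an integer design and an intercept.

Let $\ell=\dim L$. Fix a basis of the lattice $L_{\mathbf Z}=L\cap\mathbf Z^{\mathcal X}$, and let $a_x\in\mathbf Z^\ell$ list the values of the basis functions at $x$. The $a_x$ are distinct and nonzero. The set $\exp L$ is a closed subgroup of $(\mathbf C^*)^{\mathcal X}$ isomorphic to $(\mathbf C^*)^\ell$, on which evaluation at $x$ is the monomial with exponent $a_x$. Define

$$W=\Big\{p\in(\mathbf C^*)^n:\ \sum_kp_k=1,\ \ p_k/p_K\in\exp L\Big\},$$

$$V=\{(p,u)\in W\times\mathbf C^n:\ (2)\text{ holds}\}.$$

The odds $t_k=p_k/p_K$ identify $W$ with the open subset of $(\exp L)^{K-1}$ on which $Z=1+\sum_{k<K}t_k$ has no zero entry. The map $(p,u)\mapsto(p,N,u-Np)$ gives

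$$V\cong W\times\mathbf C^{\mathcal X}\times(L^\perp)^{K-1}. \tag{3}$$

So $V$ is smooth and irreducible of dimension $n$. Let $\pi:V\to\mathbf C^n$ be the projection to $u$.

**Derivatives.** Moving $f$ in a direction $\phi\in L^K$ with $\phi_K=0$ changes $\log p$ at the rate $v_k=\phi_k-\sum_jp_j\phi_j$. These rates form the space

$$T_p=\Big\{v:\ v_k-v_K\in L,\ \ \sum_kp_kv_k=0\Big\},$$

and (2) says that $u\in T_p^\perp$. The negative Hessian of the log-likelihood is

$$H(\phi,\phi')=\sum_k\langle Np_kv_k,\phi'_k\rangle .$$

This is the sum over $x$ of $N_x$ times the covariance of $\phi(x)$ and $\phi'(x)$ under $p_{\cdot x}$. Put $J=\det H$ and $R=\{J=0\}\subseteq V$.

A pair $(\phi',u')$ is tangent to $V$ exactly when $\langle u',v\rangle=H(\phi,\phi')$ for all $\phi$. Thus $J$ is the Jacobian determinant of $\pi$ up to a nonvanishing factor, and $\ker d\pi=\ker H$. The annihilator of the image of $d\pi$ is

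$$C(p,u)=\{v\in T_p:\ Np_kv_k\in L^\perp\text{ for all }k\}. \tag{4}$$

Since $J>0$ for positive $p$ and $N$, the equations (2) have a finite number $d\ge1$ of solutions in $W$ for *generic* $u$, that is, for $u$ outside a proper algebraic subset. Let $G\subseteq S_d$ be the Galois group of the normal closure of $\mathbf C(V)$ over $\mathbf C(u)$. It equals the group of permutations of the solutions obtained by moving $u$ around loops (Harris, 1979). It is transitive, because $V$ is irreducible.

**Merged points.** For $y\in\mathbf C^{\mathcal X}$, consider the form $\langle yg,g'\rangle$ on $L$. By the Cauchy–Binet formula its determinant is

$$Q(y)=\sum_B\det(a_x:x\in B)^2\prod_{x\in B}y_x ,$$

where $B$ ranges over the *bases*, the subsets of $\mathcal X$ whose $a_x$ form a basis of $\mathbf C^\ell$.

Let $q=t/(1+t)$ with $t\in\exp L$ nowhere equal to $-1$, and let $\lambda_1,\dots,\lambda_{K-1}$ be nonzero numbers with sum 1. We call

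$$p_k=\lambda_kq\quad(k<K),\qquad p_K=1-q$$

a *merged point* of $W$. For $k<K$ write $\phi_k=g+g_k$ with $\sum_k\lambda_kg_k=0$. At a merged point the variance of $\phi$ is $q(1-q)g^2+q\sum_k\lambda_kg_k^2$. The form $\sum\lambda_kz_k^2$ is nondegenerate on the hyperplane $\sum\lambda_kz_k=0$. Hence $H$ is block diagonal, and

$$J=c\;Q\big(Nq(1-q)\big)\,Q(Nq)^{K-2},\qquad c=c(\lambda)\ne0. \tag{5}$$

We say that $L$ *splits* if $\mathcal X$ has a partition into two nonempty parts whose vectors $a_x$ span complementary subspaces. In that case the two parts are fitted independently.

**Proposition 1** *Suppose that $|\mathcal X|\ge2$ and $L$ does not split. Then:*

*(i) $Q$ is irreducible, of degree $\ell\ge2$.*

*(ii) If $h$ has no zero entry and $Q(hy)$ is proportional to $Q(y)$, then $h$ is constant.*

*(iii) A generic zero $y$ of $Q$ has no zero entry, and the kernel of its form is spanned by one function $g\in L$, which has no zero entry.*

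**Proof:** We have $\ell\ge2$ since $L$ contains the constants and separates points. Each variable has degree one in $Q$. A factorization $Q=Q_1Q_2$ would therefore partition $\mathcal X$, and every basis would have $\deg Q_i$ elements in part $i$. The ranks of the parts would add up to $\ell$, so $L$ would split. This proves (i).

In (ii), the product of $h$ over a basis does not depend on the basis. Fix a basis $B$. If the expansion of $a_x$ involves $a_{x'}$ with $x'\in B$, then exchanging $x'$ for $x$ shows that $h(x)=h(x')$. So the level sets of $h$ span independent subspaces, and there can be only one.

By (i), $Q$ divides none of the nonzero polynomials $y_x$ and $\partial Q/\partial y_x$. At a generic zero they are all nonzero, so the kernel is a line $\mathbf Cg$. Whenever the kernel is a line, the adjugate formula gives

$$\partial Q/\partial y_x=c'g(x)^2,\qquad c'\ne0, \tag{6}$$

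and (iii) follows. □

## 4 The Galois Group Is Symmetric

**Theorem 1** *Suppose that $|\mathcal X|\ge2$ and $L$ does not split. Then for every $K\ge2$ we have $G=S_d$, and each coordinate $p_{kx}$ has degree $d$ over $\mathbf C(u)$.*

**Proof:** A primitive permutation group that contains a transposition is the full symmetric group. Stages 1–3 produce a transposition, as in Harris (1979), from data at which exactly two solutions collide. Stage 4 proves primitivity.

**Stage 1** We show that $R$ is irreducible.

Put $y=N/Z^2$. The $(k,j)$ block of $H$ is the form with weights $y(\delta_{kj}Zt_k-t_kt_j)$. So $J$ lies in the factorial ring $A[y]$, where $A$ is the ring of Laurent polynomials on $(\exp L)^{K-1}$. Write $J=J_0J_1\cdots J_s$, where $J_0\in A$ and the other factors are irreducible and of positive degree in $y$. Like $J$, they are homogeneous in $y$.

Replace every $t_k$ by $\varepsilon t_k$. The coefficient of the lowest power of $\varepsilon$ in $J$ is $\prod_{k<K}Q(yt_k)$. By Proposition 1 these $K-1$ factors are irreducible and pairwise not associate. Lowest coefficients multiply, so each $J_i$ with $i\ge1$ accounts for a nonempty set of these factors. This gives a partition of $\{1,\dots,K-1\}$ into $s$ parts. Permuting the first $K-1$ classes preserves $J$, and hence the partition. So either $s=1$, or $K\ge3$ and all parts are singletons.

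In the second case the permutations act transitively on $J_1,\dots,J_{K-1}$, up to units. At a point with $t_1=\dots=t_{K-1}$, the polynomial $J$ is then a constant times a $(K-1)$th power in $y$. Choose such a point with $t_1$ positive and nonconstant. It is a merged point with $q$ nonconstant. By Proposition 1, the irreducible factor $Q(Nq(1-q))$ occurs exactly once in (5), which is a contradiction. Hence $s=1$.

Finally, let $p\in W$ be arbitrary and let $N$ be the indicator of a basis. Then $H$ is a direct sum of covariance forms, which are nondegenerate because all $p_{kx}\ne0$. So $J_0$ has no zero on $W$. By (3), $R$ is irreducible.

**Stage 2** We determine where solutions can escape to infinity. For related results see Sattelberger & van der Veer (2023).

Let $\overline V$ be the closure of $V$ in $(\mathbf P^1)^n\times\mathbf C^n$, and let $E\subseteq\mathbf C^n$ be the projection of $\overline V\setminus V$. The set $E$ is Zariski closed. Over its complement $\pi$ is proper, and the fibres are finite because they are compact affine varieties. We claim that

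$$\text{every }u\in E\text{ satisfies }\langle u,\nu\rangle=0\text{ for some }\nu\in\mathbf Z^n\setminus\{0\}. \tag{7}$$

Take a point of $\overline V\setminus V$ above $u$. Choose a holomorphic arc $(p(z),u(z))$ that passes through it at $z=0$ and lies in $V$ for $z\ne0$. Since $V$ is closed in $(\mathbf C^*)^n\times\mathbf C^n$, the orders $\nu_{kx}$ of the $p_{kx}(z)$ at $0$ are not all zero. The vector $p'(z)/p(z)$ lies in $T_{p(z)}$, so $\langle u(z),p'(z)/p(z)\rangle=0$. Taking the residue at $0$ gives (7).

**Stage 3** We show that above a generic point of $\pi(R)$ exactly two solutions collide.

Call a point of $R$ a *fold* if $\ker d\pi$ is a line along which $J$ has nonzero derivative. The folds form a Zariski open subset of $R$. Near a fold, $\pi$ has the standard normal form $(z_1^2,z_2,\dots,z_n)$, with $R=\{z_1=0\}$.

We construct a special fold. Choose $g\in L$ and $w\in L^\perp$ without zero entries, and a merged point $p$ with parameters $t,\lambda$. Put

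$$y=w/g,\qquad N=\frac{y}{q(1-q)},\qquad u=Np .$$

The choices $(g,w,t,\lambda)$ form an irreducible variety. By Proposition 1(iii) it is nonempty, and every generic zero $y$ of $Q$ occurs. Since $yg\in L^\perp$, we have $Q(y)=0$, so $\xi=(p,u)$ lies in $R$. We can arrange that:

(a) the form with weights $y$ has kernel $\mathbf Cg$, and $Q(Nq)\ne0$;

(b) $\sum_xw_xg(x)^2(1-2q_x)\ne0$;

(c) $\langle u,\nu\rangle\ne0$ for all $\nu\in\mathbf Z^n\setminus\{0\}$;

(d) if $h\in\exp L$ and $wh\in L^\perp$, then $h\in L$.

It suffices to check that each condition fails only within countably many proper subvarieties.

For (a), take $q$ nonconstant. Then $Q(Nq)=Q(y/(1-q))$ is not divisible by $Q(y)$, so a generic zero of $Q$ will do.

For (b), replace $t$ by $\varepsilon t$. The coefficient of $\varepsilon$ in the sum is $-2\sum_xw_xg(x)^2t_x$. This is not identically zero, since the $t_x$ are distinct monomials.

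For (c), fix $\nu\neq0$. Then $\langle u,\nu\rangle$ is a linear form in $y$ with coefficients $(1+t_x)\big(\sum_{k<K}\lambda_k\nu_{kx}+\nu_{Kx}/t_x\big)$. For suitable $t$ and $\lambda$ this form is nonzero. It then cannot vanish on all of $\{Q=0\}$, by Proposition 1(i).

For (d) we use the computation behind the Horn uniformization of Kapranov (1991). Partition the variety $\{(w,h)\in L^\perp\times\exp L: wh\in L^\perp\}$ into finitely many smooth pieces. A generic $w$ is a regular value of the projection of each piece to $L^\perp$. For such a pair $(w,h)$ and any $\delta\in L^\perp$, there is therefore a $b\in L$ with $\delta h+whb\in L^\perp$. Pairing with the constant function 1 gives $\langle\delta,h\rangle=-\langle wh,b\rangle=0$. Hence $h\in L$.

Now fix a choice satisfying (a)–(d). By (a) and the block form of $H$, the kernel of $H$ is spanned by $\phi=(g,\dots,g,0)$. So $C(\xi)$ is spanned by

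$$v_k=(1-q)g\quad(k<K),\qquad v_K=-qg. \tag{8}$$

Moving along $\phi$ keeps the point merged, and changes $Nq(1-q)$ at the rate $y(1-2q)g$. By (5) and (6), the derivative of $J$ is a nonzero multiple of the sum in (b). Thus $\xi$ is a fold. By (c) and (7), $u\notin E$.

Next, $\xi$ is the only point $\xi'=(p',u)$ of $V$ with $v\in C(\xi')$. Indeed, $\sum_kp'_kv_k=0$ gives $p'_K=1-q$. For $k<K$ we can therefore write $p'_k=p_kh_k$ with $h_k\in\exp L$. By (4),

$$Np'_kv_k=\lambda_kwh_k\in L^\perp,$$

so $h_k\in L$ by (d). Equation (2) gives $Nq(h_k-1)\in L^\perp$. Since $h_k-1\in L$ and $Q(Nq)\ne0$, we get $h_k=1$.

Let $\Delta$ be the closure of $\pi(R)$. As $R$ is irreducible and contains the fold $\xi$, the set $\Delta$ is an irreducible hypersurface, and it is not contained in $E$. Choose a dense Zariski open set $\Delta^\circ\subseteq\Delta\setminus E$ of smooth points of $\Delta$, above each of which $R$ has the same number $\mu$ of points, all of them folds. At these folds the image of $d\pi$ is the tangent space of $\Delta$. So folds above the same point of $\Delta^\circ$ have the same line (4).

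Suppose that $\mu\ge2$. Take points $\xi_i\in R$ above $\Delta^\circ$ that converge to $\xi$, and points $\xi_i'\ne\xi_i$ of $R$ with the same images. Since $u\notin E$, we may assume that $\xi_i'$ converges to some $\xi'\in V$. We may also assume that unit vectors spanning $C(\xi_i)=C(\xi'_i)$ converge. The conditions in (4) are closed, so $v\in C(\xi')$, and hence $\xi'=\xi$. But $\pi$ is injective on $R$ near a fold, which is a contradiction.

Thus $\mu=1$. Above a small neighbourhood of a point of $\Delta^\circ$, the variety $V$ consists of one double sheet and $d-2$ simple sheets. A loop around $\Delta$ there acts as a transposition.

**Stage 4** We show that $G$ is primitive. We use the following connectedness theorem (Fulton & Lazarsfeld, 1981): under a surjective morphism from an irreducible projective variety to a projective space, the preimage of *every* line is connected.

The equations (2) are homogeneous in $u$. We may therefore pass to $\pi:\mathbf PV\to\mathbf P^{n-1}$ without changing $G$. Here $\mathbf PV$ is a bundle over $W$, whose fibres $\mathbf P(T_p^\perp)$ are linear spaces of dimension at least $|\mathcal X|-1\ge1$.

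Suppose that $G$ preserves a partition of the solutions into $d'$ blocks, with $1<d'<d$. Let $Y$ be the normalization of $\mathbf P^{n-1}$ in the corresponding intermediate field. It is an irreducible projective variety with a finite map $\alpha:Y\to\mathbf P^{n-1}$ of degree $d'$, whose generic fibre is the set of blocks. Since $\mathbf PV$ is smooth, $\pi=\alpha\circ\beta$ for a morphism $\beta:\mathbf PV\to Y$.

Let $\Sigma\subseteq\mathbf PV$ be the Zariski closed set of points $\eta$ such that $\alpha$ is not a local isomorphism at $\beta(\eta)$. A normal variety is locally irreducible. So $\alpha$ is a local isomorphism at every point through which it has a local holomorphic section. Outside $R$, such a section is given by $\beta\circ\pi^{-1}$. Hence $\Sigma$ lies in the projectivization of $R$.

Near a point of $\Delta^\circ$, loops act only through one transposition. This fixes every block, because blocks have at least two elements. So $\alpha$ has $d'$ single-valued sections there, outside a proper analytic subset. As $\alpha$ is finite, they extend across this subset by Riemann's theorem, and they then cover all fibres. Hence $\Sigma$ has no point above $\Delta^\circ$. Since $R$ is irreducible, $\Sigma$ has codimension at least two.

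Take a generic $p\in W$ and a generic line $\Lambda\subseteq\mathbf P(T_p^\perp)$. Then $\{p\}\times\Lambda$ misses $\Sigma$, and some point of $\Lambda$ has $d'$ preimages under $\alpha$. The set $\beta(\{p\}\times\Lambda)$ is a section of $\alpha$ over $\Lambda$, along which $\alpha$ is a local isomorphism. It is therefore both open and closed in $\alpha^{-1}(\Lambda)$. It is a proper subset, because $d'>1$. This contradicts the connectedness theorem. So $G$ is primitive, and $G=S_d$.

By primitivity, each $p_{kx}$ either generates $\mathbf C(V)$ over $\mathbf C(u)$ or belongs to $\mathbf C(u)$. In the latter case it would be even in $z_1$ near the fold $\xi$, so its derivative along $\ker d\pi$ would vanish. That derivative is $p_{kx}v_{kx}$, which is nonzero by (8). □

The theorem carries over to actual data. We say that a statement holds for *almost all data sets* if it fails for only a fraction $O(b^{-1/2}\log b)$ of the count tables in $\{1,\dots,b\}^n$, as $b\to\infty$ with the model fixed.

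**Proposition 2** *Under the assumptions of Theorem 1, for almost all data sets, every fitted probability has degree $d$ and Galois group $S_d$ over $\mathbf Q$.*

**Proof:** The variety $V$ is defined over $\mathbf Q$. By Theorem 1, the minimal polynomial of $p_{kx}$ over $\mathbf Q(u)$ has degree $d$ and group $S_d$. After clearing denominators it vanishes on all of $V$, and in particular at $(\hat p,u)$. By the quantitative Hilbert irreducibility theorem (Cohen, 1981), specializing $u$ preserves the degree and the group for all but $O(b^{n-1/2}\log b)$ integer vectors with entries bounded by $b$. □

**Remark.** For $d\ge5$ this excludes more than radicals. The fitted probabilities cannot be reached by successively solving arbitrary polynomial equations of degree below $d$. Such a tower produces only composition factors of order at most $(d-1)!$, whereas $A_d$ is simple of order $d!/2$.

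## 5 The Degree

For two classes, $d$ has a combinatorial meaning. Round the real functions $f\in L$ down to integer-valued functions $\lfloor f\rfloor$, and identify two results if they differ by an element of $L_{\mathbf Z}$. We call the equivalence classes *rounding patterns*.

Item (i) below combines a theorem of Huh (2013) with the standard count of regions of a toric arrangement (Ehrenborg *et al.*, 2009; Moci, 2012). It extends the formula of Brysiewicz & Maraj (2023) to designs that are not unimodular.

**Theorem 2** *Let $d_K$ be the degree for $K$ classes.*

*(i) $d_2$ is the number of rounding patterns, and*

$$d_2=\sum_S(-1)^{|S|-\ell}\,m(S). \tag{9}$$

*Here $S$ ranges over the subsets of $\mathcal X$ whose $a_x$ have rank $\ell$, and $m(S)$ is the index in $\mathbf Z^\ell$ of the lattice they generate.*

*(ii) Restricting $L$ to a subset of $\mathcal X$ cannot increase $d_2$.*

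*(iii) $d_K\ge d_2$ for all $K\ge2$.*

*(iv) For NB with $M$ binary attributes, $d_2=2^{(1+o(1))M^2}$.*

**Proof:** Huh's theorem states that on a smooth irreducible closed subvariety $W$ of a torus, a generic linear combination of the logarithms of the coordinates has $(-1)^{\dim W}\chi(W)$ critical points. For $K=2$, after changing the sign of $t$, our $W$ is the complement in $\exp L$ of the subgroups $\{t_x=1\}$. Their intersection over $S$ has $m(S)$ points if $S$ has rank $\ell$, and Euler characteristic zero otherwise. Inclusion–exclusion gives (9).

The same computation, with compactly supported Euler characteristics, applies to the real torus $(L\cap\mathbf R^{\mathcal X})/L_{\mathbf Z}$ and its subgroups $\{f(x)\in\mathbf Z\}$. There the complement is a disjoint union of open convex polytopes, each contributing $(-1)^\ell$. The polytopes correspond to the rounding patterns, since adding a small positive constant to $f$ removes its integer values without changing $\lfloor f\rfloor$. This proves (i). Restriction maps rounding patterns onto rounding patterns, which gives (ii).

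For (iii), take generic two-class counts. The function $Q(Nq(1-q))Q(Nq)$ is not identically zero on the irreducible two-class variety $V$, so it is nonzero at all $d_2$ solutions. Divide the counts of the first class equally among $K-1$ classes. Each solution then yields a merged solution with $J\ne0$, by (5). These $d_2$ solutions persist when the counts are perturbed.

For (iv), let $\tau_M$ be the number of linear threshold functions on $\{0,1\}^M$. Zuev (1989) proved that $\log_2\tau_M=(1+o(1))M^2$. Each threshold function equals $1+\lfloor f\rfloor$ for an affine $f$. At most $3^{M+1}$ affine functions take values in $\{-1,0,1\}$, so $d_2\ge\tau_M/3^{M+1}$. Conversely, every pattern comes from an $f$ with coefficients in $[0,1)$. It is determined by the position of $f$ relative to the $M2^M$ hyperplanes $f(x)=i$, $1\le i\le M$. Hence $d_2\le(M2^M+1)^{M+1}$. □

**Example 3** *(Small degrees).* If $L$ is the orthogonal complement of the parity function on $\{0,1\}^s$, then all indices in (9) are 1, and $d_2=2^s-1$.

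For NB with one binary and one $c$-valued attribute, the sets $S$ are the connected spanning subgraphs of the complete bipartite graph on $2+c$ vertices. All indices are again 1, and we recover the known value

$$d_2=\sum_{j\ge1}(-1)^{j-1}\binom cj2^{c-j}=2^c-1 .$$

With two attributes, the solutions correspond to the tables $Np$ of the form $\alpha_{ij}\beta_{ki}\gamma_{kj}$ that have no zero entry and the same two-way margins as $u$. This description is symmetric in the three variables. So two binary attributes and $K$ classes give $d_K=2^K-1$.

For NB with three binary attributes, the cube has 56 tetrahedra of index 1 and two of index 2. All larger subsets have index 1. Hence $d_2=60-56+28-8+1=25$.

## 6 General Network Structures

Let $\mathcal B$ be a network structure in which the class $X_0$ has children $X_1,\dots,X_M$, and every variable has at least two values. Its *families* are the sets $Pa_0$ and $(Pa_j\cup\{X_j\})\setminus\{X_0\}$ for $j=1,\dots,M$. Let $\mathcal X$ be the set of configurations of the union of the families. Let $L$ be spanned by the functions that depend on a single family. Then (1) is the L-model $\mathcal M^L$ of $\mathcal B$.

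Theorem 3 of Wettig *et al.* (2002) states that the set $\mathcal M^{\mathcal B}$ of conditional distributions of the network with positive parameters is contained in $\mathcal M^L$. Equality holds under their condition, which NB and Tree-augmented NB satisfy:

**Condition 1** Every child $X_j$ of the class has a parent $X_i$, $0\le i\le M$, with $Pa_j\subseteq Pa_i\cup\{X_i\}$.

Call the intersection of the maximal families the *core*. The data for different configurations of the core are fitted independently. Each of these problems is a copy of the problem obtained by deleting the core from all families. We write $d(\mathcal B)$ for its degree.

**Theorem 3** *Let $\mathcal B$ satisfy Condition 1. For almost all data sets, every fitted probability has degree $d(\mathcal B)$ and Galois group $S_{d(\mathcal B)}$. Moreover:*

*(i) If there is only one maximal family, then $d(\mathcal B)=1$, and the fitted probabilities are relative frequencies.*

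*(ii) If $K=2$ and there are exactly two maximal families, each consisting of the core and one binary variable, then $d(\mathcal B)=3$, and Example 1 gives the fitted probabilities.*

*(iii) In all other cases $d(\mathcal B)\ge7$. For almost all data sets, no fitted probability is then expressible by radicals.*

**Proof:** In case (i) the model contains all positive conditional distributions given the maximal family, and the claims are immediate. Otherwise delete the core, so that no variable lies in all maximal families.

Call a minimal set of variables not contained in any family a *gap*. Gaps have at least two elements. Every variable lies in a gap, because adding it to a maximal family that omits it gives a set contained in no family.

Given a gap of size $s$, allow two values for each of its variables and fix all other variables. On the resulting cube, $L$ restricts to the orthogonal complement of the parity function. So the $2^s$ vectors $a_x$ satisfy exactly one linear relation, which involves all of them. They must therefore lie in the same part of any splitting. Any two configurations that differ in a single variable lie in such a cube. Hence $L$ does not split, and Proposition 2 applies.

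It remains to find the degree. If the maximal families are two binary singletons, then $d(\mathcal B)=2^K-1$ by Example 3. This equals 3 in case (ii), and is at least 7 for $K\ge3$. For all other structures we exhibit a restriction of $L$ with $d_2\ge7$, which suffices by Theorem 2.

A gap of size $s\ge3$ gives a cube with $d_2=2^s-1\ge7$. A gap of size two that contains a non-binary variable gives the additive $2\times3$ design, with $d_2=7$. So suppose that all gaps are pairs of binary variables. There are then at least three variables, and hence at least two gaps.

Suppose that two gaps $\{X,X'\}$ and $\{X,X''\}$ meet. Let $X$ vary, restrict $(X',X'')$ to three of its four configurations, and fix the rest. This is again the additive $2\times3$ design.

If no two gaps meet, take a gap $\{X,X'\}$ and a third variable $X''$. Both $\{X,X''\}$ and $\{X',X''\}$ lie in families. On the cube of these three variables, $L$ is the direct sum of two copies of the space in Example 1. It has $3\cdot3=9$ rounding patterns. □

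Condition 1 was used only to identify $\mathcal M^{\mathcal B}$ with $\mathcal M^L$. Thus Theorem 3 holds for the L-model of every structure. Most of its negative part also holds for every network:

**Proposition 3** *Let $\mathcal B$ be any structure whose maximal families are not of the form described in (i) or (ii). For every $K\ge2$ there is a data set whose supervised likelihood has a unique maximizer in $\mathcal M^{\mathcal B}$, no entry of which is expressible by radicals.*

**Proof:** First let $K=2$. Consider log-odds $g_0+\dots+g_M$, where $g_j$ is a real function of the $j$th family. Suppose that for $j\ge1$ the function $g_j$ takes both signs as $x_j$ varies, whatever the values of its other arguments. For each such configuration we can choose a positive distribution $\theta$ on the values of $X_j$ with $\sum\theta\exp g_j=1$. Use $\theta\exp g_j$ for class 1 and $\theta$ for class 2, and let $g_0$ be the log-odds in the table of $X_0$. This realizes the given log-odds. So $\mathcal M^{\mathcal B}$ contains a nonempty open subset of $\mathcal M^L$.

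The maximizer over $\mathcal M^L$ is continuous in the positive counts $u$, is invariant under scaling them, and equals $p$ when $u=p\in\mathcal M^L$. It therefore lies in $\mathcal M^{\mathcal B}$ for all $u$ in an open cone. This cone contains a positive fraction of the count tables, so it contains one to which Theorem 3(iii) applies.

For $K>2$, give each of the first $K-1$ classes the counts $u_1$ of that table, and give the last class the counts $(K-1)u_2$. The merged point with equal $\lambda_k$ solves (2) and lies in $\mathcal M^{\mathcal B}$. Its entries are nonzero rational multiples of the two-class fitted probabilities. □

## 7 Conclusion and Future Work

Among the networks that satisfy Condition 1, supervised learning can be done by radicals only for diagnostic models and for independent copies of Bartlett's cubic. In every case the Galois group of a fitted probability is, for almost all data, as large as its degree allows. For two-class Naive Bayes with binary attributes, the logarithm of that degree is asymptotic to the logarithm of the number of linear decision rules.

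Two questions remain open. For three or more classes Theorem 1 identifies the group as $S_d$, but we have no general formula for $d$. Also, Proposition 3 does not cover structures that violate Condition 1 and have maximal families of the form (i) or (ii). There the constraints that separate $\mathcal M^{\mathcal B}$ from $\mathcal M^L$ may raise the degree.

## References

Bartlett, M.S. 1935. Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society*, **2**, 248–252.

Brysiewicz, T., & Maraj, A. 2023. *Lawrence lifts, matroids, and maximum likelihood degrees*. arXiv preprint.

Catanese, F., Hoşten, S., Khetan, A., & Sturmfels, B. 2006. The maximum likelihood degree. *American Journal of Mathematics*, **128**, 671–697.

Cohen, S.D. 1981. The distribution of Galois groups and Hilbert's irreducibility theorem. *Proceedings of the London Mathematical Society*, **43**, 227–250.

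Ehrenborg, R., Readdy, M., & Slone, M. 2009. Affine and toric hyperplane arrangements. *Discrete & Computational Geometry*, **41**, 481–512.

Friedman, N., Geiger, D., & Goldszmidt, M. 1997. Bayesian network classifiers. *Machine Learning*, **29**, 131–163.

Fulton, W., & Lazarsfeld, R. 1981. Connectivity and its applications in algebraic geometry. *Pages 26–92 of: Lecture Notes in Mathematics*, vol. 862. Springer.

Geiger, D., Meek, C., & Sturmfels, B. 2006. On the toric algebra of graphical models. *Annals of Statistics*, **34**, 1463–1492.

Harris, J. 1979. Galois groups of enumerative problems. *Duke Mathematical Journal*, **46**, 685–724.

Hauenstein, J., Rodriguez, J.I., & Sturmfels, B. 2014. Maximum likelihood for matrices with rank constraints. *Journal of Algebraic Statistics*, **5**, 18–38.

Huh, J. 2013. The maximum likelihood degree of a very affine variety. *Compositio Mathematica*, **149**, 1245–1266.

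Kapranov, M.M. 1991. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Mathematische Annalen*, **290**, 277–285.

Moci, L. 2012. A Tutte polynomial for toric arrangements. *Transactions of the American Mathematical Society*, **364**, 1067–1088.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. 2005. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, **59**, 267–296.

Sattelberger, A.-L., & van der Veer, R. 2023. Maximum likelihood estimation from a tropical and a Bernstein–Sato perspective. *International Mathematics Research Notices*.

Sugahara, S., & Ueno, M. 2021. *Exact learning augmented naive Bayes classifier*. arXiv:2107.03018.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., & Tirri, H. 2002. *On supervised learning of Bayesian network parameters*. HIIT Technical Report 2002–1.

Zuev, Yu.A. 1989. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, **39**, 512–513.
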